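\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathcal E}
\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathcal B}
\newcommand{\PP}{\mathcal P}
\newcommand{\Tr}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm d}

\title{Imposed energy bounds for step-and-truncate methods\\ and robust error estimates of arbitrary order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mesh-robust error bounds are known for few low-rank methods. Hu and Yu recently proved one for backward-Euler step-and-truncate (SAT) approximation of matrices. They require the discrete vector field to propagate an energy bound and to be one-sided Lipschitz on the energy ball, and they construct the stages on a time interval limited by the initial energy margin. We show that the energy bound can instead be imposed, on any interval on which the exact solution satisfies it.

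First, for a continuous field that is one-sided Lipschitz on the energy region, Radau IIA stages constrained to that region exist and satisfy the error bound of Hu and Yu. This needs no energy propagation and holds for every tensor format and truncation rule. The constant and the step restriction are uniform in the mesh and in the number of stages, and our one-step amplification factor is the smallest with this uniformity.

Second, we restore one-sided energy bounds by a map that preserves tensor ranks and never increases the error. Consider a quadratic PDE that is one-sided Lipschitz on bounded sets of a regularity space, a sufficiently regular solution, and a discretization that is bounded and consistent on the regularity scale. With this map, every explicit Runge--Kutta SAT method attains its classical order without a CFL condition, even if the discretization is unstable.

We obtain exponential convergence in time for two-dimensional reaction--diffusion equations with polynomial reaction and $H^2$ data, and explicit methods of any order for regular solutions of the Vlasov--Poisson system in up to $3+3$ dimensions. Truncation tolerances enter all bounds additively. Ranks are not estimated.
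\end{abstract}

\section{Introduction}\label{sec:intro}
Tensor-product discretizations of evolution equations lead to large stiff systems whose solutions can often be compressed by separating variables. Dynamical low-rank approximation \cite{KL} evolves the compressed solution on a manifold of fixed rank. Step-and-truncate (SAT) methods \cite{GQ,RDV,RV} alternate an ordinary time step with a compression. For both approaches, the classical error bounds contain a Lipschitz constant that grows under mesh refinement. Removing this dependence is posed as an open problem in \cite[Section~8]{Review}.

Several recent analyses treat parts of this problem. Iterative thresholding \cite{BDS,BJSV} gives high order and rank bounds for linear equations whose stiff part is handled by exponentials. Dolbeault, Sachsenmaier, and Zoccolan \cite{DSZ} obtain arbitrary order and rank bounds for explicit SAT, with constants that grow exponentially with the full Lipschitz constant. Uschmajew and Zeiser \cite{UZ} analyze forward-Euler SAT for linear Vlasov transport under a CFL condition. The estimates of Carrel and Kren \cite{CK} for Navier--Stokes are uniform in the stiffness of the diffusion, but depend on the grid through the convection.

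The closest work is that of Hu and Yu \cite{HY}. They prove a mesh-robust bound for backward-Euler SAT under three mesh-uniform principles: an initial energy bound, controlled energy propagation, and one-sided Lipschitz stability on the energy ball. Their error theorem assumes that all stages lie in the ball. Their existence theorem ensures this for matrices, SVD truncation, and residuals that are small in the energy norm, on an interval determined by the initial energy margin. They deduce first-order estimates for reaction--diffusion equations and for the Vlasov--Poisson system in $1+1$ dimensions. We show in Proposition~\ref{prop:breakdown} that their restriction on the interval cannot simply be dropped.

We remove it by making the energy bound part of the update. The energy region is convex and contains the exact solution, so a normal force that keeps the numerical solution in the region does not increase the error. This gives two results, valid on every interval on which the exact solution stays in the region.
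\begin{enumerate}
\item \emph{For implicit SAT, the third principle suffices} (Theorems~\ref{thm:existence} and~\ref{thm:implicit}). If the discrete field is continuous and has one-sided constant $\mu$ on the region, constrained Radau IIA methods with any number of stages satisfy the bound of Hu and Yu for $2\mu\tau\le\zeta<1$. No energy propagation, energy-norm residual bound, or special property of the truncation is needed. The one-stage case contains their error theorem.
\item \emph{For solutions of higher spatial regularity, no discrete stability is needed} (Theorems~\ref{thm:consistency} and~\ref{thm:explicit}). If the PDE itself is one-sided Lipschitz, every one-step method that is uniformly consistent on a one-sided energy region becomes mesh robust when followed by a rank-preserving retraction. For quadratic equations and consistent discretizations, this covers all explicit Runge--Kutta methods, with no relation between the time step and the mesh.
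\end{enumerate}

For the reaction--diffusion problem of \cite{HY} with polynomial reaction, the first result reaches accuracy $\eps$ with $O(|\log\eps|)$ steps of $O(|\log\eps|)$ stages, on any interval on which the semidiscrete solutions are uniformly bounded. A first-order bound requires a number of steps of order $\eps^{-1}$. For the Vlasov--Poisson system, the second result gives the error bound of \cite{HY} with forward Euler, under the same regularity assumption. With more regularity it gives any order, in up to $3+3$ dimensions.

Several ingredients come from earlier work. One-sided energies and the discretizations in our applications are taken from \cite{HY}. Projection after a time step goes back to Moreau \cite{Moreau}. Kirby and Stephens \cite{KS1,KS2} enforce pointwise bounds by projections and by collocation stages posed as variational inequalities. Explicit schemes have been stabilized by projection onto step-dependent balls in the error norm \cite{BIK} and by smoothing at every step \cite{Carasso}. For a fixed Runge--Kutta method, stiffness-independent estimates belong to B-convergence theory \cite{HW,HZ}, which Kastner-Maresch \cite{KM} extended to differential inclusions. To our knowledge, the new points are the sharp estimate uniform in the number of stages, the rank-preserving retraction, and the resulting removal of energy propagation and discrete stability from the analysis of SAT.

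Section~\ref{sec:sat} describes SAT and the difficulty with energy propagation. Section~\ref{sec:retraction} constructs the retraction. Sections~\ref{sec:implicit} and~\ref{sec:explicit} contain the implicit and explicit theories, which Sections~\ref{sec:parabolic} and~\ref{sec:vp} apply to parabolic and kinetic equations. Section~\ref{sec:conclusion} states the limitations, and Appendix~\ref{app:sharp} proves the sharpness result.

\section{Step-and-truncate approximation and the propagation difficulty}\label{sec:sat}
We fix the notation, recall the known estimate, and show where its existence theory stops.

\subsection{Evolution equations and truncation}
Let $H=H_1\otimes\cdots\otimes H_D$ be a tensor product of real Hilbert spaces, with inner product $\ip\cdot\cdot$ and norm $\|\cdot\|$. Let $H_h=H_{1,h}\otimes\cdots\otimes H_{D,h}$ be a product of finite-dimensional subspaces. We consider an equation and its spatial discretization,
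\begin{equation}\label{eq:evolution}
 u'=F(t,u)\quad\text{in }H,\qquad X_h'=F_h(t,X_h)\quad\text{in }H_h .
\end{equation}
For grid functions one may take $H=H_h$. Matrices correspond to $D=2$. The time grid is $0=t_0<\cdots<t_N=T$, with $\tau_n=t_{n+1}-t_n$ and $\tau=\max_n\tau_n$.

A \emph{truncation} with tolerance $\theta$ is any rule that assigns to $Z\in H_h$ an element $\Tr_\theta Z\in H_h$ with
\[
 \|\Tr_\theta Z-Z\|\le\theta .
\]
Examples are the truncated SVD, Tucker and tensor-train rounding, and any cross or conservative compression that meets the tolerance.

We call a field $F$ \emph{one-sided Lipschitz} on a set $\K$, with constant $\mu\ge0$, if
\begin{equation}\label{eq:osl}
 \ip{U-V}{F(t,U)-F(t,V)}\le\mu\|U-V\|^2\qquad(U,V\in\K,\ 0\le t\le T).
\end{equation}

\subsection{The estimate of Hu and Yu}
Let $\E_h(Z)=\|Z\|_\E^2=\ip Z{A_hZ}$ with $A_h$ self-adjoint and positive definite, and put $\B_Q=\{Z\in H_h:\|Z\|_\E\le Q\}$. The energy is \emph{one-sided} if $\E_h(Z)=\sum_\nu\|C_\nu Z\|^2$, where $C_\nu$ acts only on the $\nu$th factor. The three principles of \cite{HY} are, with constants independent of $h$:
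\begin{enumerate}
\item[(P1)] $\E_h(Y^0)\le q_0<Q^2$;
\item[(P2)] $2\ip{A_hZ}{F_h(t,Z)}\le c_Q(1+\E_h(Z))$ on $\B_Q$;
\item[(P3)] $F_h$ is one-sided Lipschitz on $\B_Q$ with constant $\mu$.
\end{enumerate}
Backward-Euler SAT with residuals $\|r_n\|\le\eps_n$ is
\begin{equation}\label{eq:be}
 \widehat Y^{n+1}-Y^n-\tau_nF_h(t_{n+1},\widehat Y^{n+1})=r_n,\qquad
 Y^{n+1}=\Tr_{\theta_n}\widehat Y^{n+1}.
\end{equation}
For comparison states $X^n\in\B_Q$, let $d_n=X^{n+1}-X^n-\tau_nF_h(t_{n+1},X^{n+1})$. If all stages lie in $\B_Q$, (P3) holds, and $\mu\tau\le\zeta<1$, then \cite[Theorem~5.2]{HY} gives
\begin{equation}\label{eq:hy}
 \max_n\|Y^n-X^n\|\le\exp\Bigl(\frac{\mu T}{1-\zeta}\Bigr)
 \Bigl[\|Y^0-X^0\|+\sum_{n<N}(\|d_n\|+\eps_n+\theta_n)\Bigr].
\end{equation}
Such stages are constructed in \cite[Section~5.2]{HY} from (P1)--(P3), for $D=2$, a one-sided energy, SVD truncation, and $\|r_n\|_\E=O(\tau_n)$. The construction ends when a Gronwall bound for the energy reaches $Q^2$.

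\subsection{Why energy propagation limits the time interval}
A small error in $\|\cdot\|$ says nothing, uniformly in $h$, about the energy of the numerical solution. That energy can blow up while the exact solution decays.

\begin{proposition}[Breakdown under the three principles]\label{prop:breakdown}
For $0<h\le1$ and $Z=(x,y)^\top\in\R^{2\times1}$, let
\[
 \E_h(Z)=x^2+y^2/h^2,\qquad
 F_h(t,Z)=\bigl(-x,\ (1+y^2/h^2)\min\{h,|x-e^{-t}|\}\bigr)^\top .
\]
Then $X_h(t)=(e^{-t},0)^\top$ is a solution, and {\rm(P1)--(P3)} hold for $Y^0=X_h(0)$ and every $Q>1$. Consider \eqref{eq:be} with a constant step $\tau\le1/4$, zero residuals, and SVD tolerances $\theta_n<e^{-2}$. For all sufficiently small $h$, some stage equation with $t_{n+1}\le2$ has no solution.
\end{proposition}
\begin{proof}
On $\B_Q$ the second component of $F_h$ has Lipschitz constants $1+Q^2$ in $x$ and $2Q$ in $y$, which gives (P3). With $w=y/h$, the left side of (P2) is at most $2|w|(1+w^2)\le2Q(1+\E_h(Z))$.

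Suppose that all stages with $t_n\le2$ exist. By induction their first components are $x_n=(1+\tau)^{-n}>e^{-t_n}$ for $n\ge1$, and truncation leaves them unchanged because they have rank one and norm above $e^{-2}$. If $h$ is smaller than each of the finitely many numbers $x_n-e^{-t_n}$, then $w_{n+1}-w_n=\tau(1+w_{n+1}^2)$. Hence $0\le w_n<w_{n+1}$ and
\[
 \arctan w_{n+1}-\arctan w_n\ge\frac{w_{n+1}-w_n}{1+w_{n+1}^2}=\tau .
\]
At the last node in $[0,2]$ this gives $\arctan w_n\ge7/4>\pi/2$, a contradiction.
\end{proof}

\section{One-sided energy bounds can be imposed without changing the rank}\label{sec:retraction}
The metric projection onto $\B_Q$ has the form $(I+\lambda A_h)^{-1}Z$ and in general increases the rank. This can be avoided by imposing the terms of a one-sided energy one at a time.

Let $C_\nu$ be self-adjoint on $H_\nu$, possibly unbounded, and let $H_{\nu,h}$ be spanned by eigenvectors of $C_\nu$. We use the same symbol for its action on $H$. For $Q>0$ define the \emph{energy box}
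\begin{equation}\label{eq:box}
 \K_Q=\{u\in H:\ \|C_\nu u\|\le Q\ \text{ for }\nu=1,\dots,D\}.
\end{equation}
For the corresponding one-sided energy, $\B_Q\subset\K_Q\cap H_h\subset\B_{\sqrt DQ}$.

Given $Z\in H_h$, the function $\lambda\mapsto\|C_\nu(I+\lambda C_\nu^2)^{-1}Z\|$ is continuous and nonincreasing on $[0,\infty)$ and tends to zero. Let $\lambda\ge0$ be the smallest value at which it is at most $Q$, and set
\begin{equation}\label{eq:retraction}
 \Pi_\nu Z=(I+\lambda C_\nu^2)^{-1}Z,\qquad \Pi=\Pi_D\circ\cdots\circ\Pi_1 .
\end{equation}
In the eigenbasis of $C_\nu$, applying $\Pi_\nu$ amounts to solving one monotone scalar equation and rescaling the rows of one factor.

\begin{lemma}[Rank-preserving retraction]\label{lem:retraction}
The map $\Pi$ sends $H_h$ into $\K_Q\cap H_h$ and is the identity on that set. It satisfies
\begin{equation}\label{eq:fejer}
 \|\Pi Z-V\|\le\|Z-V\|\qquad(Z\in H_h,\ V\in\K_Q).
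\end{equation}
It preserves the canonical rank and the rank of every matricization.
\end{lemma}
\begin{proof}
The operator $(I+\lambda C_\nu^2)^{-1}$ is a contraction and commutes with $C_{\nu'}$ for $\nu'\ne\nu$. Thus $\Pi_\nu$ enforces the $\nu$th constraint and preserves those already satisfied. This proves the first assertion.

Let $W=\Pi_\nu Z$ with $\lambda>0$. Then $\|C_\nu W\|=Q$ and $Z-W=\lambda C_\nu^2W$, so
\[
 \ip{Z-W}{V-W}=\lambda\bigl(\ip{C_\nu W}{C_\nu V}-Q^2\bigr)\le0 .
\]
Expanding $\|(Z-W)-(V-W)\|^2$ gives $\|W-V\|\le\|Z-V\|$. This is trivial for $\lambda=0$, and \eqref{eq:fejer} follows by composition. Finally, $\Pi Z=(R_1\otimes\cdots\otimes R_D)Z$ with invertible maps $R_\nu$ on $H_{\nu,h}$, and such products preserve all the stated ranks.
\end{proof}

Section~\ref{sec:explicit} uses $\Pi$ after the time step. For stiff problems with little spatial regularity, we first place the constraint inside the step.

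\section{Existence, uniqueness, and robust errors under one principle}\label{sec:implicit}
In this section $\K\subset H_h$ is any nonempty compact convex set, for example $\B_Q$ for an energy that need not be one-sided. We assume only that
\begin{equation}\label{eq:one}
 F_h\text{ is continuous on }[0,T]\times\K\text{ and one-sided Lipschitz on }\K\text{ with constant }\mu .
\end{equation}

\subsection{Energy-constrained Radau stages}
Let $0<c_1<\cdots<c_s=1$ and $b_i>0$ be the nodes and weights of the right Radau rule on $[0,1]$. It is exact for degree at most $2s-2$ \cite[Section~IV.5]{HW}. For $g=(g_1,\dots,g_s)\in H_h^s$, write
\[
 |g|^2=\sum_ib_i\|g_i\|^2\le\max_i\|g_i\|^2 .
\]
For a polynomial, $|\cdot|$ refers to its values at the nodes. The normal cone at $Z\in\K$ is
\[
 N_\K(Z)=\{\xi\in H_h:\ \ip\xi{V-Z}\le0\ \text{ for all }V\in\K\}.
\]
For $\K=\B_Q$ it is $\{0\}$ in the interior and $\{\lambda A_hZ:\lambda\ge0\}$ on the boundary.

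Put $t_{n,i}=t_n+c_i\tau_n$. Given $Y^n\in H_h$ and a residual $r_n\in H_h^s$, we seek an $H_h$-valued polynomial $Z$ of degree at most $s$ with $Z(0)=Y^n$ and
\begin{equation}\label{eq:stage}
 Z(c_i)\in\K,\qquad
 Z'(c_i)-\tau_nF_h(t_{n,i},Z(c_i))+\xi_i=r_{n,i},\qquad \xi_i\in N_\K(Z(c_i)),
\end{equation}
for $i=1,\dots,s$. The update is
\begin{equation}\label{eq:update}
 \widehat Y^{n+1}=Z(1),\qquad Y^{n+1}=\Tr_{\theta_n}\widehat Y^{n+1}.
\end{equation}
The truncated states need not belong to $\K$. Every ordinary Radau IIA step with stages in $\K$ solves \eqref{eq:stage} with $\xi_i=0$. For $s=1$, these are the admissible steps \eqref{eq:be} of \cite{HY}.

\subsection{A Gronwall inequality uniform in the number of stages}
The continuous Gronwall argument uses an exponential weight, which is not compatible with the quadrature. A rational weight is.

\begin{lemma}[Weighted algebraic stability]\label{lem:weighted}
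Let $a>0$ and $w_i=(1+ac_i)^{-1}$. Every $H_h$-valued polynomial $E$ of degree at most $s$ satisfies
\begin{equation}\label{eq:weighted}
 2\sum_ib_iw_i\ip{E'(c_i)}{E(c_i)}
 \ge a\sum_ib_iw_i^2\|E(c_i)\|^2+\frac{\|E(1)\|^2}{1+a}-\|E(0)\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\ell(\sigma)=\prod_i(1-\sigma/c_i)$. Since $\ell(-1/a)\ne0$, there is $\beta\in H_h$ for which $E-\beta\ell$ vanishes at $-1/a$. Therefore
\[
 E(\sigma)=(1+a\sigma)V(\sigma)+\beta\ell(\sigma),\qquad \deg V\le s-1,\qquad V(c_i)=w_iE(c_i).
\]
The polynomials $\ip{E'}V$, $\|V\|^2$, and $\ell V'$ have degree at most $2s-2$, and the last one vanishes at the nodes. Thus $\int_0^1\ell V'=0$, and integration by parts gives $\int_0^1\ell'V=-V(0)$. The left side of \eqref{eq:weighted} equals
\[
\begin{aligned}
 2\int_0^1\ip{E'}V
 &=2a\int_0^1\|V\|^2+\int_0^1(1+a\sigma)(\|V\|^2)'-2\ip\beta{V(0)}\\
 &=a|V|^2+(1+a)\|V(1)\|^2-\|V(0)+\beta\|^2+\|\beta\|^2 .
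\end{aligned}
\]
Use $V(1)=E(1)/(1+a)$ and $V(0)+\beta=E(0)$, and discard $\|\beta\|^2$.
\end{proof}

\begin{lemma}[One-step Gronwall inequality]\label{lem:gronwall}
Let $0\le z<1/2$, $\deg E\le s$, and
\begin{equation}\label{eq:nodal}
 \ip{E'(c_i)}{E(c_i)}\le z\|E(c_i)\|^2+\ip{g_i}{E(c_i)}\qquad(i=1,\dots,s).
\end{equation}
Then
\begin{equation}\label{eq:gronwall}
 \|E(1)\|\le\frac{\|E(0)\|+|g|}{\sqrt{1-2z}},\qquad
 |E|\le\frac{2(\|E(0)\|+2|g|)}{1-2z}.
\end{equation}
For $s=1$ and $0\le z<1$, condition \eqref{eq:nodal} gives $\|E(1)\|\le(\|E(0)\|+|g|)/(1-z)$.
\end{lemma}
\begin{proof}
For $\eta>0$ define $a>0$ by $1+a=(1+\eta)/(1-2z)$, so that $a-2z(1+a)=\eta$. Multiply \eqref{eq:nodal} by $2b_iw_i$, sum, and use Lemma~\ref{lem:weighted} together with $w_i\le(1+a)w_i^2$. With $V_i=w_iE(c_i)$ we obtain
\begin{equation}\label{eq:eta}
 \eta|V|^2+\frac{\|E(1)\|^2}{1+a}\le\|E(0)\|^2+2|g|\,|V| .
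\end{equation}
Young's inequality gives
\[
 (1-2z)\|E(1)\|^2\le(1+\eta)\bigl(\|E(0)\|^2+|g|^2/\eta\bigr).
\]
The infimum of the right side over $\eta>0$ is $(\|E(0)\|+|g|)^2$. For the second estimate, take $\eta=1$ in \eqref{eq:eta} to get $|V|\le\|E(0)\|+2|g|$, and use $|E|\le(1+a)|V|$. For $s=1$ we have $E'=E(1)-E(0)$, and the last assertion follows from Cauchy--Schwarz.
\end{proof}

Appendix~\ref{app:sharp} shows that no factor smaller than $(1-2z)^{-1/2}$ is valid for all $s$.

\subsection{Existence and robust error analysis}
Set $m_s=\min\{s,2\}$.

\begin{theorem}[Existence and uniqueness]\label{thm:existence}
Assume \eqref{eq:one}. For every $s\ge1$, $Y^n\in H_h$, and $r_n\in H_h^s$, problem \eqref{eq:stage} has a solution. It is unique if $m_s\mu\tau_n<1$.
\end{theorem}
\begin{proof}
Existence follows by the argument of Hartman and Stampacchia \cite{HS}. Identify $Z$ with its nodal values $(Z_1,\dots,Z_s)$, and put
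\[
 R_i(Z)=Z'(c_i)-\tau_nF_h(t_{n,i},Z_i)-r_{n,i}.
\]
Let $P_\K$ be the metric projection. The continuous map $Z\mapsto(P_\K(Z_i-R_i(Z)))_i$ sends $\K^s$ into itself, so it has a fixed point by Brouwer's theorem. At a fixed point $-R_i(Z)\in N_\K(Z_i)$, which is \eqref{eq:stage}.

For two solutions $(Z,\xi)$ and $(\widetilde Z,\widetilde\xi)$, the definition of the normal cone gives $\ip{\xi_i-\widetilde\xi_i}{Z_i-\widetilde Z_i}\ge0$. Hence $E=Z-\widetilde Z$ satisfies \eqref{eq:nodal} with $z=\mu\tau_n$, $g=0$, and $E(0)=0$. By Lemma~\ref{lem:gronwall} it vanishes at every node, and so $E=0$.
\end{proof}

Let $X^n$ be comparison states. On each step choose a polynomial $P_n$ of degree at most $s$ with $P_n(0)=X^n$, $P_n(1)=X^{n+1}$, and $P_n(c_i)\in\K$. Its defect is
\begin{equation}\label{eq:defect}
 d_{n,i}=P_n'(c_i)-\tau_nF_h(t_{n,i},P_n(c_i)).
\end{equation}

\begin{theorem}[Robust error bound for every number of stages]\label{thm:implicit}
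Assume \eqref{eq:one}, $|r_n|\le\eps_n$, and $m_s\mu\tau\le\zeta<1$. For every $Y^0\in H_h$ and every truncation, the iterates \eqref{eq:stage}--\eqref{eq:update} are defined up to time $T$ and satisfy
\begin{equation}\label{eq:main}
 \max_n\|Y^n-X^n\|\le\exp\Bigl(\frac{\mu T}{1-\zeta}\Bigr)
 \Bigl[\|Y^0-X^0\|+\sum_{n<N}(|d_n|+\eps_n+\theta_n)\Bigr].
\end{equation}
If $X^n=X_h(t_n)$ for a solution $X_h$ with values in $\K$, then on each step on which $X_h$ is of class $C^{s+1}$ one can choose $P_n$ so that
\begin{equation}\label{eq:order}
 |d_n|\le\frac{\tau_n^{s+1}}{(s+1)!}\max_{t_n\le t\le t_{n+1}}\|X_h^{(s+1)}(t)\| .
\end{equation}
\end{theorem}
\begin{proof}
The iterates exist by Theorem~\ref{thm:existence}. Let $E=Z-P_n$. Subtracting \eqref{eq:defect} from \eqref{eq:stage} gives
\[
 E'(c_i)=\tau_n\bigl(F_h(t_{n,i},Z(c_i))-F_h(t_{n,i},P_n(c_i))\bigr)-\xi_i+r_{n,i}-d_{n,i}.
\]
Because $P_n(c_i)\in\K$, we have $\ip{\xi_i}{E(c_i)}\ge0$. Thus \eqref{eq:nodal} holds with $z=\mu\tau_n$ and $g=r_n-d_n$. For $e_n=\|Y^n-X^n\|$, Lemma~\ref{lem:gronwall} yields
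\begin{equation}\label{eq:recursion}
 e_{n+1}\le(1-m_s\mu\tau_n)^{-1/m_s}(e_n+|d_n|+\eps_n)+\theta_n .
\end{equation}
The prefactor is at most $\exp(\mu\tau_n/(1-\zeta))$, and iteration proves \eqref{eq:main}.

For \eqref{eq:order}, let $P_n$ interpolate $\varphi(\sigma)=X_h(t_n+\sigma\tau_n)$ at $0,c_1,\dots,c_s$. Then $P_n(c_i)\in\K$ and
\[
 d_{n,i}=(P_n-\varphi)'(c_i)=-\varphi[0,c_1,\dots,c_s,c_i]\;c_i\prod_{j\ne i}(c_i-c_j).
\]
The scalar factor has modulus at most one. By the Hermite--Genocchi formula, the divided difference has norm at most $\max\|\varphi^{(s+1)}\|/(s+1)!$.
\end{proof}

For $s=1$, estimate \eqref{eq:main} is \eqref{eq:hy} with the same constant and step restriction. Membership of the stages in the energy region is now a conclusion, and neither (P1) nor (P2) is used.

\begin{remark}[The remaining principle is necessary]
Let $s=1$, $U,V\in\K$, and $t_{n+1}=t>0$. Take $Y^n=U-\tau_nF_h(t,U)$ and $X^n=V-\tau_nF_h(t,V)$, so that $U$ is a stage and $X^{n+1}=V$ has zero defect. Without truncation, \eqref{eq:recursion} reads
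\[
 (1-\mu\tau_n)\|U-V\|\le\|U-V-\tau_n(F_h(t,U)-F_h(t,V))\| .
\]
Squaring and letting $\tau_n\to0$ gives \eqref{eq:osl} for $F_h$. For continuous fields, the one-sided condition is therefore equivalent to the validity of \eqref{eq:recursion} for all data and all small steps.
\end{remark}

\begin{remark}[Computing the stages]
Suppose that $z=\mu\tau_n<1/2$ and that $\K$ and $F_h([0,T]\times\K)$ are bounded uniformly in $h$. Use the inner product $\sum_ib_iw_i\ip{U_i}{V_i}$ with $1+a=2/(1-2z)$. By Lemma~\ref{lem:weighted}, the map $R$ is strongly monotone on $\K^s$ with modulus $m=(1-2z)/4$. Its range has diameter at most some $M$ that depends on $s$ but not on $h$. Starting in $\K^s$, iterate
\[
 Z_i\leftarrow P_\K\bigl(Z_i-R_i(Z)/(m(k+2))\bigr),\qquad k=0,1,\dots .
\]
The squared errors satisfy $\alpha_{k+1}\le\frac k{k+2}\alpha_k+\frac{M^2}{m^2(k+2)^2}$, and hence $\alpha_k\le M^2/(m^2(k+1))$. This standard iteration is slow, but its convergence is independent of the mesh. Its error in $Z(1)$ can be counted as part of $\theta_n$.
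\end{remark}

\subsection{Consequences for the unconstrained stage equation}
If (P2) does hold, the constraint force is small enough to be treated as a residual.

\begin{proposition}[Size of the constraint force]\label{prop:force}
Let $s=1$, $\K=\B_Q$, $r_n=0$, and $Y^n\in\B_Q$. Assume {\rm(P2)} and $\|X^{n+1}\|_\E\le Q_0<Q$. Then
\[
 \|\xi_1\|\le\frac{c_Q(1+Q^2)}{2Q(Q-Q_0)}\,\tau_n\|\widehat Y^{n+1}-X^{n+1}\| .
\]
\end{proposition}
\begin{proof}
Write $Z=\widehat Y^{n+1}$. We may assume $\|Z\|_\E=Q$ and $\xi_1=\lambda A_hZ$ with $\lambda>0$. Pair \eqref{eq:stage} with $A_hZ$. Since $\ip{A_hZ}{Y^n-Z}\le0$, principle (P2) gives
\[
 \|\xi_1\|\,\|A_hZ\|\le\tfrac12\tau_nc_Q(1+Q^2).
\]
On the other hand, $\|A_hZ\|\,\|Z-X^{n+1}\|\ge\ip{A_hZ}{Z-X^{n+1}}\ge Q(Q-Q_0)$. Combine the two inequalities.
\end{proof}

Consider the setting of \cite{HY}, with a constant step satisfying $\mu\tau\le\zeta$ and with the bracket in \eqref{eq:main} of order $\tau$. SVD truncation does not increase a one-sided energy \cite[Lemma~4.1]{HY}, so every $Y^n$ lies in $\B_Q$. By Theorem~\ref{thm:implicit} and Proposition~\ref{prop:force}, the constrained iterates with zero residual solve the original scheme \eqref{eq:be} with residuals of norm $O(\tau^2)$, uniformly in $h$. Admissible trajectories of that scheme therefore exist on every interval on which $\|X_h(t)\|_\E\le Q_0<Q$. Proposition~\ref{prop:breakdown} shows that nonzero residuals must be allowed for this to hold.

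\section{Robust error analysis of explicit SAT without a CFL condition}\label{sec:explicit}
We now impose the energy bound after the step. Given one-step maps $\Psi_n:\K_Q\cap H_h\to H_h$ and $Y^0\in\K_Q\cap H_h$, we step, truncate, and retract:
\begin{equation}\label{eq:str}
 Y^{n+1}=\Pi\,\Tr_{\theta_n}\Psi_n(Y^n).
\end{equation}
By Lemma~\ref{lem:retraction}, the ranks are those selected by the truncation. As long as no energy bound is violated, \eqref{eq:str} is the ordinary SAT method.

\subsection{Consistency on the energy box implies convergence}
Let $F$ be one-sided Lipschitz with constant $\mu$ on a set $\K'$ with $\K_Q\subset\K'\subset H$. We say that $\Psi_n$ has \emph{defect at most $\gamma_n$} if for every $Y\in\K_Q\cap H_h$ there is a curve $W\in C^1([0,\tau_n];H)$ with values in $\K'$ such that $W(0)=Y$ and
\begin{equation}\label{eq:consistent}
 \|W(\tau_n)-\Psi_n(Y)\|+\int_0^{\tau_n}\|W'(\sigma)-F(t_n+\sigma,W(\sigma))\|\dd\sigma\le\gamma_n .
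\end{equation}
When $W$ is the exact solution through $Y$, this is a bound for the usual local error. It concerns a single step from regular data and does not require $\Psi_n(Y)$ to be equally regular.

\begin{theorem}[Robust error bound without discrete stability]\label{thm:consistency}
Let $F$ be one-sided Lipschitz on $\K'$ with constant $\mu$, and let $u\in C^1([0,T];H)$ solve $u'=F(t,u)$ with values in $\K_Q$. If each $\Psi_n$ has defect at most $\gamma_n$, then the iterates \eqref{eq:str} satisfy
\begin{equation}\label{eq:strbound}
 \max_n\|Y^n-u(t_n)\|\le e^{\mu T}\Bigl[\|Y^0-u(0)\|+\sum_{n<N}(\gamma_n+\theta_n)\Bigr].
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:retraction}, $Y^n\in\K_Q\cap H_h$. Let $W$ be a curve as in \eqref{eq:consistent} for $Y^n$, and put $e(\sigma)=\|W(\sigma)-u(t_n+\sigma)\|$. The one-sided condition gives
\[
 \tfrac12(e^2)'\le\mu e^2+e\,\|W'-F(t_n+\sigma,W)\| .
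\]
Gronwall's inequality and \eqref{eq:consistent} imply
\[
 \|\Psi_n(Y^n)-u(t_{n+1})\|\le e^{\mu\tau_n}\bigl(\|Y^n-u(t_n)\|+\gamma_n\bigr).
\]
Truncation adds at most $\theta_n$. The retraction adds nothing, by \eqref{eq:fejer} with $V=u(t_{n+1})$. Iteration proves the claim.
\end{proof}

In this proof errors are propagated by the PDE alone. The retraction restores the regularity needed for the next local error estimate.

\subsection{Explicit Runge--Kutta methods for quadratic equations}
Let $B_\nu\ge I$ be self-adjoint on $H_\nu$, with $H_{\nu,h}$ spanned by eigenvectors. Define the increasing family of norms
\[
 \|u\|_k=\max_\nu\|B_\nu^ku\|,\qquad V^k=\{u\in H:\|u\|_k<\infty\}.
\]
Fix $s\ge1$ and take $C_\nu=B_\nu^{s+1}$, so that $\K_Q=\{u:\|u\|_{s+1}\le Q\}$. Let
\[
 F(u)=Lu+G(u,u)\quad\text{on }V^1,\qquad F_h(u)=L_hu+G_h(u,u)\quad\text{on }H_h,
\]
with $L,L_h$ linear and $G,G_h$ bilinear. We use the following conditions, where $u,z\in H_h$, $0\le k\le s$, $0<\delta_h\le1$, and $C_0$ is independent of $h$.
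\begin{enumerate}
\item[(E1)] \textbf{Boundedness on the scale.}
\[
 \|L_hu\|_k\le C_0\|u\|_{k+1},\qquad \|G_h(u,z)\|_k\le C_0\|u\|_{k+1}\|z\|_{k+1}.
\]
\item[(E2)] \textbf{Spatial consistency.}
\[
 \|(L-L_h)u\|\le C_0\delta_h^k\|u\|_{k+1},\qquad
 \|(G-G_h)(u,z)\|\le C_0\delta_h^k\|u\|_{k+1}\|z\|_{k+1}.
\]
\item[(E3)] \textbf{Stability of the PDE.} The field $F$ is one-sided Lipschitz on each bounded subset of $V^1$.
\end{enumerate}
The Taylor method of order $p$ advances by the Taylor polynomial of degree $p$ of the semidiscrete solution.

\begin{theorem}[Classical order without a CFL condition]\label{thm:explicit}
Assume {\rm(E1)--(E3)}, and let $u\in C^1([0,T];H)$ solve $u'=F(u)$ with $\|u(t)\|_{s+1}\le Q$. Let $\Psi_n$ be a step for $F_h$ of an explicit $s$-stage Runge--Kutta method of order $p\ge1$, or of the Taylor method of order $p=s$. For every time grid with $\tau\le1$, the iterates \eqref{eq:str} satisfy
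\begin{equation}\label{eq:explicit}
 \max_n\|Y^n-u(t_n)\|\le C\Bigl[\|Y^0-u(0)\|+\tau^p+\delta_h^s+\sum_{n<N}\theta_n\Bigr].
\end{equation}
The constant depends only on the method, $C_0$, $Q$, $T$, and the constants in {\rm(E3)}.
\end{theorem}
\begin{proof}
Fix $Y\in\K_Q\cap H_h$. Below, ``bounded'' means bounded independently of $h$ and $Y$. For $0\le i\le s$, say that an $H_h$-valued polynomial $W(\sigma)=\sum_j\sigma^jW_j$ has \emph{depth} $i$ if its degree and the norms $\|W_j\|_{s+1-\min\{j,i\}}$ are bounded. The constant $Y$ has depth zero, and depth $i$ implies every larger depth.

Let $W$ have depth $i$. The coefficient of $\sigma^j$ in $F_h(W)$ is
\begin{equation}\label{eq:coefficient}
 L_hW_j+\sum_{l=0}^jG_h(W_l,W_{j-l}).
\end{equation}
All arguments here are bounded in $\|\cdot\|_{k+1}$ with $k=s-\min\{j,i\}$. By (E1), the coefficient is bounded in $\|\cdot\|_k$. Consequently, for $i<s$, both $\sigma F_h(W)$ and $\int_0^\sigma F_h(W)$ have depth $i+1$.

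Now let $W(\sigma)$ be the result of one step of length $\sigma$ from $Y$. For a Runge--Kutta method, induction shows that the $i$th stage has depth $i-1$ and that $W$ has depth $s$. For the Taylor method, $W$ consists of the terms of degree at most $s$ of the $s$th Picard iterate, so it also has depth $s$. In particular, all values $W(\sigma)$ with $0\le\sigma\le1$ lie in a fixed ball $\K'\supset\K_Q$ of $V^1$, on which (E3) applies.

The polynomial $W'-F_h(W)$ has bounded degree, and its coefficients are bounded in $H$. For fixed $h$ and $Y$, the order conditions say that $W$ agrees through degree $p$ with the Taylor series of the semidiscrete solution. Hence the coefficients of $W'-F_h(W)$ below degree $p$ vanish, and
\[
 \|W'(\sigma)-F_h(W(\sigma))\|\le C\sigma^p\qquad(0\le\sigma\le1).
\]
Applying (E2) to the arguments in \eqref{eq:coefficient}, with $k=s-\min\{j,s\}$, gives
\[
 \|F_h(W(\sigma))-F(W(\sigma))\|\le C\sum_j\sigma^j\delta_h^{s-\min\{j,s\}}\le C(\sigma^s+\delta_h^s).
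\]
An explicit method has $p\le s$. Thus \eqref{eq:consistent} holds with $\gamma_n=C\tau_n(\tau_n^p+\delta_h^s)$, and Theorem~\ref{thm:consistency} proves \eqref{eq:explicit}.
\end{proof}

\begin{remark}[Truncation of internal stages]
Suppose that the $i$th Runge--Kutta stage is compressed with an error at most $\tau_n^p$ in $\|\cdot\|_{s+1-i}$. By (E1), $F_h$ is Lipschitz from $\|\cdot\|_{k+1}$ to $\|\cdot\|_k$ on bounded sets, uniformly in $h$. By induction the $i$th stage changes by $O(\tau_n^p)$ in $\|\cdot\|_{s+1-i}$, and the result of the step changes by $O(\tau_n^{p+1})$ in $H$. Hence \eqref{eq:explicit} remains valid.
\end{remark}

\section{Semilinear parabolic equations}\label{sec:parabolic}
We apply the implicit theory to
\begin{equation}\label{eq:rd}
 u_t=\kappa\Delta u+f(u)\quad\text{in }(0,1)^2,\qquad u|_{\partial(0,1)^2}=0,\qquad u(0)=u_0,
\end{equation}
with $\kappa>0$ and $f(0)=0$. We assume that the odd periodic extension of $u_0$ belongs to $H^2$.

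As in \cite[Section~6]{HY}, let $B_h$ be the centered difference matrix for $-\kappa\partial_x^2$ with Dirichlet conditions and mesh size $h$. Let $\|Z\|=h\|Z\|_F$, and let $X_h(0)$ sample $u_0$. With $f$ acting entrywise, set
\[
 F_h(Z)=-\Lambda_hZ+f(Z),\qquad \Lambda_hZ=B_hZ+ZB_h,\qquad
 \E_h(Z)=\|Z\|^2+\|B_hZ\|^2+\|ZB_h\|^2 .
\]

\subsection{Verification of the hypotheses}
We use three estimates from \cite[Section~6.1]{HY}. For a constant $C_S$ independent of $h$ and every $f\in C^2(\R)$ with $f(0)=0$,
\begin{equation}\label{eq:facts}
 \sup_h\|X_h(0)\|_\E<\infty,\qquad \|Z\|_\infty\le C_S\|Z\|_\E,\qquad
 \|f(Z)\|_\E\le K_M\|Z\|_\E\quad\text{if }\|Z\|_\infty\le M,
\end{equation}
where $K_M=\max_{|y|\le M}|f'(y)|+3M\max_{|y|\le M}|f''(y)|$. The last estimate is stated there with $M=C_SQ$. It holds for any $M\ge\|Z\|_\infty$, since it follows from Taylor's formula and the inequality $\|\delta_x^+Z\|_{L^4_h}^2\le3\|Z\|_\infty\|\delta_{xx}Z\|$ for difference quotients \cite[(6.8)]{HY}.

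Suppose that the semidiscrete solutions exist on $[0,T]$ and that
\begin{equation}\label{eq:bounded}
 \|X_h(t)\|_\infty\le M\qquad\text{for all $h$ and all }t\in[0,T].
\end{equation}
The operator $\Lambda_h$ is self-adjoint, nonnegative, and commutes with $A_h$. Thus $e^{-z\Lambda_h}$ is a contraction in $\|\cdot\|_\E$ for $\operatorname{Re}z\ge0$. Duhamel's formula and \eqref{eq:facts} give $\|X_h(t)\|_\E\le e^{K_Mt}\|X_h(0)\|_\E$. We can therefore fix $Q$, independent of $h$, with $X_h(t)\in\B_Q$ on $[0,T]$.

On $\B_Q$ the field $F_h$ is bounded uniformly in $h$. By the mean-value theorem, it satisfies \eqref{eq:one} with $\mu=\max_{|y|\le C_SQ}|f'(y)|$.

\subsection{Mesh-robust exponential convergence}
The uniformity of Theorem~\ref{thm:implicit} in $s$ lets us combine many stages with a geometric time grid, as in $hp$ time stepping for linear parabolic problems \cite{SS}.

\begin{lemma}[Mesh-uniform analyticity in time]\label{lem:analytic}
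Let $f$ be a polynomial with $f(0)=0$, and let $X_h(t)\in\B_Q$ on $[0,T]$. There is $\rho>0$, independent of $h$, such that
\begin{equation}\label{eq:analytic}
 \|X_h^{(k)}(t)\|\le2Q\,k!\,\min\{t,\rho\}^{-k}\qquad(k\ge0,\ 0<t\le T).
\end{equation}
\end{lemma}
\begin{proof}
Applied to the function $y^2$, the estimates \eqref{eq:facts} give $\|Z\circ Z\|_\E\le8C_S\|Z\|_\E^2$ for the entrywise product. By polarization and separation into real and imaginary parts, $\|U\circ V\|_\E\le C\|U\|_\E\|V\|_\E$ for complex matrices. Hence $f$ is bounded and Lipschitz in $\|\cdot\|_\E$ on the complex ball of radius $2Q$, uniformly in $h$.

Let $S=\{z:\operatorname{Re}z>0,\ |z|<2\rho\}$ and $t_*\in[0,T)$. Consider the functions $W$ that are holomorphic on $S$, continuous on $\overline S$, and bounded by $2Q$ in $\|\cdot\|_\E$. If $\rho$ is small enough, independently of $h$ and $t_*$, then
\[
 W\longmapsto e^{-z\Lambda_h}X_h(t_*)+z\int_0^1e^{-(1-\sigma)z\Lambda_h}f(W(\sigma z))\dd\sigma
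\]
is a contraction of this set in the supremum norm. By uniqueness for the differential equation, its fixed point equals $X_h(t_*+z)$ for real $z$ with $t_*+z\le T$. Given $t$, put $a=\min\{t,\rho\}$ and $t_*=t-a$. The disc $|z-a|<a$ lies in $S$, and Cauchy's estimate gives \eqref{eq:analytic}.
\end{proof}

Decrease $\rho$ so that $\rho\le T$ and $2\mu\rho\le1$. For $s\ge1$, define the grid
\begin{equation}\label{eq:grid}
 t_1=2^{-s}\rho,\qquad t_{n+1}=\min\bigl\{T,\ t_n+\tfrac13\min\{t_n,\rho\}\bigr\}\quad(n\ge1).
\end{equation}

\begin{theorem}[SAT error for polynomial reactions]\label{thm:parabolic}
Let $f$ be a polynomial with $f(0)=0$, let the odd periodic extension of $u_0$ belong to $H^2$, and assume \eqref{eq:bounded}. With $Q$ and $\rho$ as above, the grid \eqref{eq:grid} has $N\le Cs$ steps. The $s$-stage method \eqref{eq:stage}--\eqref{eq:update} with $\K=\B_Q$ and $|r_n|\le\eps_n$ satisfies
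\begin{equation}\label{eq:parabolic}
 \max_n\|Y^n-X_h(t_n)\|\le C\Bigl[\|Y^0-X_h(0)\|+2^{-s}+\sum_{n<N}(\eps_n+\theta_n)\Bigr],
\end{equation}
with $C$ independent of $h$ and $s$.
\end{theorem}
\begin{proof}
The nodes grow by the factor $4/3$ until they reach $\rho$, and then by increments $\rho/3$. Hence $N\le Cs$. Every step is at most $\rho/2$, so Theorem~\ref{thm:implicit} applies with $\zeta=1/2$.

On the first step take $P_0(\sigma)=(1-\sigma)X_h(0)+\sigma X_h(t_1)$, which lies in $\B_Q$ by convexity. Then
\[
 |d_0|\le2t_1\sup_{Z\in\B_Q}\|F_h(Z)\|\le C2^{-s}.
\]
For $n\ge1$, estimates \eqref{eq:order} and \eqref{eq:analytic} give $|d_n|\le2Q\,3^{-s-1}$. Therefore $\sum_n|d_n|\le C(2^{-s}+s3^{-s})\le C2^{-s}$.
\end{proof}

Accuracy $\eps$ thus requires $O(|\log\eps|)$ steps and $O(|\log\eps|^2)$ stage values, with tolerances of order $\eps/|\log\eps|$. For comparison, \cite[Theorem~6.2]{HY} allows $f\in C^2$, assumes $H^{2+\sigma}$ data for some $\sigma>0$, and needs about $\eps^{-1}$ steps with tolerances of order $\eps^2$.

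By the discrete maximum principle, \eqref{eq:bounded} holds for every $T$ when $f(u)=u-u^3$. For the test problem of \cite{HY}, with $f(u)=u^3$ and $0\le u_0\le1$, it holds for every $T<1/2$.

\section{The Vlasov--Poisson system}\label{sec:vp}
We apply the explicit theory on $\T^d\times\R^d$, where $\T=\R/2\pi\mathbb Z$ and $1\le d\le3$.

\subsection{Weighted Fourier--Hermite discretization}
For $\chi=\pm1$, the system is
\begin{equation}\label{eq:vp}
 f_t+v\cdot\nabla_xf-E\cdot\nabla_vf=0,\qquad
 E=\chi\nabla_x\Delta_x^{-1}(\rho-\overline\rho),\qquad \rho=\int_{\R^d}f\dd v,
\end{equation}
where $\overline\rho$ is the mean of $\rho$. We extend the formulation of \cite[Section~7]{HY} to $d$ dimensions. Put $w=(1+|v|^2)^{d/2}$, $b=\nabla w/w$, and $g=wf$. Then $1/w\in L^2(\R^d)$, and $b$ is bounded together with all its derivatives. In $H=L^2(\T^d\times\R^d)$, equation \eqref{eq:vp} becomes $g'=F(g)=Lg+G(g,g)$ with
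\begin{equation}\label{eq:vpg}
 Lu=-v\cdot\nabla_xu,\qquad G(u,z)=E[u]\cdot(\nabla_v-b)z .
\end{equation}
Here $E[u]$ is the field of the density $\int u/w\dd v$.

Take $D=2d$ and, for $\nu=1,\dots,d$,
\[
 B_\nu=1-\partial_{x_\nu}^2,\qquad B_{d+\nu}=1-\partial_{v_\nu}^2+v_\nu^2 .
\]
Their eigenfunctions are the real Fourier modes of frequency $j$ and the Hermite functions of degree $j$, with eigenvalues $1+j^2$ and $2j+2$. Let $H_h$ retain frequencies at most $N_x\ge1$ and degrees less than $N_v\ge1$ in each variable. With $\PP$ the orthogonal projection onto $H_h$, set
\[
 F_h=\PP F,\qquad \delta_h=\bigl(1+(N_x+1)^2\bigr)^{-1}+(2N_v+2)^{-1}.
\]

\subsection{Verification of the hypotheses}
\begin{lemma}\label{lem:vp}
For $1\le d\le3$ and every $s\ge1$, conditions {\rm(E1)--(E3)} hold with constants independent of $N_x$ and $N_v$.
\end{lemma}
\begin{proof}
For every integer $k\ge0$,
\begin{equation}\label{eq:equivalence}
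 \|u\|_k\asymp\sum_{|\alpha|+|\beta|+|\gamma|\le2k}\|\partial_x^\alpha v^\beta\partial_v^\gamma u\| .
\end{equation}
One inequality follows by expanding $B_\nu^k$. For the other, let $\lambda$ denote the largest of the $2d$ eigenvalues belonging to a product basis function. By the Hermite recurrences, each operator in the sum is a finite sum of weighted shifts of the Fourier--Hermite basis, with weights at most $C\lambda^k$. Moreover, $\lambda^{2k}$ is at most the sum of the $2k$th powers of the $2d$ eigenvalues. Parseval's identity proves \eqref{eq:equivalence}; compare \cite[Lemma~7.1]{HY}.

Cauchy--Schwarz in $v$ and Fourier inversion of the Laplacian give
\begin{equation}\label{eq:field}
 \|E[u]\|_{H^{m+1}_x}\le C_m\|u\|_{H^m_xL^2_v}\qquad(m\ge0).
\end{equation}
Since $H^2(\T^d)\subset L^\infty(\T^d)$ for $d\le3$, it follows that $\|\partial_x^\alpha E[u]\|_\infty\le C\|u\|_{k+1}$ for $|\alpha|\le2k$. Leibniz' rule and \eqref{eq:equivalence} now yield
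\begin{equation}\label{eq:mapping}
 \|Lu\|_k\le C\|u\|_{k+1},\qquad \|G(u,z)\|_k\le C\|u\|_{k+1}\|z\|_{k+1}.
\end{equation}
The projection $\PP$ commutes with each $B_\nu$, so \eqref{eq:mapping} implies (E1). Every discarded basis function has $\lambda\ge1/\delta_h$. Therefore
\begin{equation}\label{eq:tail}
 \|(I-\PP)u\|\le\sqrt{2d}\,\delta_h^k\|u\|_k,
\end{equation}
and \eqref{eq:mapping} also implies (E2).

For (E3), let $u,\widetilde u\in V^1$ and $z=u-\widetilde u$. Then $F(u)-F(\widetilde u)=Lz+G(u,z)+G(z,\widetilde u)$. Integration by parts, justified by \eqref{eq:mapping} and the density of finite expansions in $V^1$, gives
\[
 \ip z{Lz+G(u,z)}=-\int E[u]\cdot b\,z^2\dd x\dd v\le C\|u\|_1\|z\|^2 .
\]
For the last term, use $H^1(\T^d)\subset L^4(\T^d)$ and \eqref{eq:field} with $m=0$:
\[
 \|G(z,\widetilde u)\|\le\|E[z]\|_{L^4_x}\|(\nabla_v-b)\widetilde u\|_{L^4_xL^2_v}\le C\|z\|\,\|\widetilde u\|_1 .
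\]
Thus \eqref{eq:osl} holds on the ball of radius $R$ in $V^1$ with $\mu=CR$.
\end{proof}

\subsection{Mesh-robust error of arbitrary order}
\begin{theorem}[Explicit SAT error for Vlasov--Poisson]\label{thm:vp}
Let $1\le d\le3$, and let $f$ solve \eqref{eq:vp} on $[0,T]$ with $g=wf\in C^1([0,T];H)$ and $\|g(t)\|_{s+1}\le Q$. Apply \eqref{eq:str} with an explicit $s$-stage Runge--Kutta method of order $p\ge1$, or with the Taylor method of order $p=s$. Start from $Y^0=\Pi\Tr_\theta\PP g(0)$. For every time grid with $\tau\le1$,
\begin{equation}\label{eq:vperror}
 \max_n\|Y^n/w-f(t_n)\|\le\max_n\|Y^n-g(t_n)\|
 \le C\Bigl[\tau^p+\delta_h^s+\theta+\sum_{n<N}\theta_n\Bigr].
\end{equation}
The constant depends only on $d$, $Q$, $T$, and the method.
\end{theorem}
\begin{proof}
The first inequality uses $w\ge1$. By \eqref{eq:fejer} and \eqref{eq:tail}, the initial error is at most $\theta+C\delta_h^s$. Apply Theorem~\ref{thm:explicit} and Lemma~\ref{lem:vp}.
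\end{proof}

For $d=1$ and $s=p=1$, the bound $\|g(t)\|_2\le Q$ follows from the energy assumption of \cite[Section~7.3]{HY}, and \eqref{eq:vperror} is the $O(\tau+\delta_h)$ estimate proved there. It is now attained by forward Euler, with no nonlinear system and no assumption on the numerical stages.

\begin{remark}[Unstable discretizations]
Let $N_v=N_x^2$ and add the antidiffusive term $\delta_h^sB_1^{s+1}$ to $F_h$. The largest eigenvalue of $B_1$ on $H_h$ is comparable to $1/\delta_h$, so (E1) and (E2) still hold, and so does \eqref{eq:vperror}. On the other hand, test \eqref{eq:osl} with $V=0$ and $U$ a small multiple of a corresponding eigenvector. The one-sided constant of the modified field on any energy ball is then at least $c/\delta_h$ for some $c>0$. Theorem~\ref{thm:explicit} therefore covers discretizations for which (P3) fails.
\end{remark}

\section{Conclusions}\label{sec:conclusion}
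Imposing the energy bound removes energy propagation from the robust analysis of SAT, together with the resulting restrictions on the time interval, the residual norm, and the truncation. For constrained Radau methods, continuity and one-sided Lipschitz stability give the error bound uniformly in the number of stages. For regular solutions of quadratic equations satisfying (E1)--(E3), a rank-preserving retraction gives explicit methods their classical order without a CFL condition.

Some limitations remain. As in \cite{HY}, the radius $Q$ must be large enough for the region to contain the exact solution; otherwise the constrained methods still run, but our estimates do not apply. The implicit estimate gives the stage order $s$, not the classical order $2s-1$. The explicit estimate needs a solution in $V^{s+1}$, which on bounded domains would include compatibility conditions at the boundary. We have not bounded the ranks needed to meet the tolerances, and we report no numerical experiments.

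\appendix
\section{Sharpness of the amplification factor}\label{app:sharp}
\begin{proposition}
Let $0\le z<1/2$ and $\Gamma<(1-2z)^{-1/2}$. For all sufficiently large $s$ there is a continuous function $\lambda\le z$ on $[0,1]$ such that one $s$-stage Radau IIA step of length one for $y'=\lambda(t)y$, $y(0)=1$, has a result of modulus greater than $\Gamma$.
\end{proposition}
\begin{proof}
We use the classical value $b_s=s^{-2}$. Let $\ell$ be as in Lemma~\ref{lem:weighted}, let $\omega(\sigma)=\sigma\ell(\sigma)$, and let $q_i$ be the Lagrange basis of degree $s-1$ for the nodes. Exactness of the quadrature and integration by parts give
\[
 b_i(\sigma q_i)'(c_i)=\int_0^1(\sigma q_i)'q_i=\frac{b_i+q_i(1)^2}2,\qquad
 b_s\ell'(1)=\int_0^1\ell'q_s=-q_s(0)=\frac1{\ell'(1)} .
\]
The polynomial $\omega/(\sigma-c_i)$ is a multiple of $\sigma q_i$. Its logarithmic derivative at $c_i$ is therefore $1/(2c_i)$ for $i<s$ and $(s^2+1)/2$ for $i=s$. The second identity shows that $|\omega'(1)|=s$.

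Fix an interior node $c$. Choose $\lambda\le z$ with $\lambda(c)=\lambda(1)=z$ and $\lambda=-R$ at the other nodes, where $R>0$. By Lemma~\ref{lem:gronwall}, the linear collocation system is uniquely solvable and its solution is bounded uniformly in $R$. Let $E$ be a limit point of the collocation polynomials as $R\to\infty$. It vanishes at the other nodes and has $E(0)=1$, so
\[
 E(\sigma)=\omega(\sigma)\Bigl(\frac1\sigma+\frac x{\sigma-c}+\frac y{\sigma-1}\Bigr),\qquad |E(1)|=s|y| ,
\]
for some real $x,y$. The conditions $E'(c)=zE(c)$ and $E'(1)=zE(1)$ read
\[
 \Bigl(\frac1{2c}-z\Bigr)x-\frac y{1-c}=-\frac1c,\qquad
 \frac x{1-c}+\Bigl(\frac{s^2+1}2-z\Bigr)y=-1 .
\]
Consequently,
\begin{equation}\label{eq:y}
 y=\frac{\frac1{c(1-c)}-\frac1{2c}+z}{\bigl(\frac1{2c}-z\bigr)\bigl(\frac{s^2+1}2-z\bigr)+\frac1{(1-c)^2}} .
\end{equation}

The Radau nodes are the zeros of the difference of the shifted Legendre polynomials of degrees $s$ and $s-1$. Hence there is one between any two consecutive $s$-point Gauss nodes. The Gauss nodes are $\cos^2(\vartheta_k/2)$, where $\vartheta_k=k\pi/s+O(1/s)$ uniformly in $k=1,\dots,s$ \cite[Theorem~6.21.2]{Szego}. For any $\alpha>0$ we can therefore choose $c=c(s)$ with $s(1-c)\to\alpha$. Then \eqref{eq:y} gives
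\[
 s|y|\longrightarrow\Bigl(\frac{(1-2z)\alpha}4+\frac1\alpha\Bigr)^{-1}.
\]
For $\alpha=2(1-2z)^{-1/2}$ the limit is $(1-2z)^{-1/2}$. Choose first $s$ and then $R$ sufficiently large.
\end{proof}

With $\K$ a sufficiently large interval, these steps solve \eqref{eq:stage} with $\xi_i=0$. Since the factor diverges as $z\to1/2$, the restriction $2\mu\tau<1$ is also necessary for an estimate that is uniform in $s$.

\begin{thebibliography}{99}
\bibitem{BDS} M.~Bachmayr, M.~Dolbeault, and P.~Sachsenmaier, \emph{Iterative thresholding low-rank time integration}, arXiv:2507.15848, 2025.
\bibitem{BJSV} M.~Bachmayr, T.~Jin, P.~Sachsenmaier, and F.~Vismara, \emph{Iterative thresholding low-rank time integration for high-dimensional problems}, arXiv:2608.06905, 2026.
\bibitem{BIK} W.-J.~Beyn, E.~Isaak, and R.~Kruse, \emph{Stochastic C-stability and B-consistency of explicit and implicit Euler-type schemes}, J. Sci. Comput., 67 (2016), pp.~955--987.
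\bibitem{Carasso} A.~S.~Carasso, \emph{Stable explicit time marching in well-posed or ill-posed nonlinear parabolic equations}, Inverse Probl. Sci. Eng., 24 (2016), pp.~1364--1384.
\bibitem{CK} B.~Carrel and J.~Kren, \emph{Dynamical low-rank approximation for the 3D incompressible Navier--Stokes equations on staggered grids}, arXiv:2612.26245, 2026.
\bibitem{DSZ} M.~Dolbeault, P.~Sachsenmaier, and F.~Zoccolan, \emph{Accurate rank-controlled step-truncation methods for matrix differential equations}, arXiv:2611.29710, 2026.
\bibitem{Review} L.~Einkemmer, K.~Kormann, J.~Kusch, R.~G.~McClarren, and J.-M.~Qiu, \emph{A review of low-rank methods for time-dependent kinetic simulations}, J. Comput. Phys., 538 (2025), 114191.
\bibitem{GQ} W.~Guo and J.-M.~Qiu, \emph{A low rank tensor representation of linear transport and nonlinear Vlasov solutions and their associated flow maps}, J. Comput. Phys., 458 (2022), 111089.
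\bibitem{HW} E.~Hairer and G.~Wanner, \emph{Solving Ordinary Differential Equations II}, 2nd ed., Springer, Berlin, 1996.
\bibitem{HZ} E.~Hairer and M.~Zennaro, \emph{On error growth functions of Runge--Kutta methods}, Appl. Numer. Math., 22 (1996), pp.~205--216.
\bibitem{HS} P.~Hartman and G.~Stampacchia, \emph{On some non-linear elliptic differential-functional equations}, Acta Math., 115 (1966), pp.~271--310.
\bibitem{HY} H.~Hu and H.~Yu, \emph{An energy-constrained implicit step-and-truncate algorithm and its robust error estimates}, arXiv:2610.41606, 2026.
\bibitem{KM} A.~Kastner-Maresch, \emph{Implicit Runge--Kutta methods for differential inclusions}, Numer. Funct. Anal. Optim., 11 (1990), pp.~937--958.
\bibitem{KS1} R.~C.~Kirby and J.~D.~Stephens, \emph{Monolithic bounds-constrained Runge--Kutta time integration for discrete variational problems}, arXiv:2506.17464, 2025.
\bibitem{KS2} R.~C.~Kirby and J.~D.~Stephens, \emph{Projective and monolithic bounds-constrained finite element approximation of time-dependent partial differential equations}, arXiv:2609.01915, 2026.
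\bibitem{KL} O.~Koch and C.~Lubich, \emph{Dynamical low-rank approximation}, SIAM J. Matrix Anal. Appl., 29 (2007), pp.~434--454.
\bibitem{Moreau} J.~J.~Moreau, \emph{Evolution problem associated with a moving convex set in a Hilbert space}, J. Differential Equations, 26 (1977), pp.~347--374.
\bibitem{RDV} A.~Rodgers, A.~Dektor, and D.~Venturi, \emph{Adaptive integration of nonlinear evolution equations on tensor manifolds}, J. Sci. Comput., 92 (2022), 39.
\bibitem{RV} A.~Rodgers and D.~Venturi, \emph{Implicit integration of nonlinear evolution equations on tensor manifolds}, J. Sci. Comput., 97 (2023), 33.
\bibitem{SS} D.~Sch\"otzau and C.~Schwab, \emph{Time discretization of parabolic problems by the $hp$-version of the discontinuous Galerkin finite element method}, SIAM J. Numer. Anal., 38 (2000), pp.~837--875.
\bibitem{Szego} G.~Szeg\H o, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, Providence, RI, 1975.
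\bibitem{UZ} A.~Uschmajew and A.~Zeiser, \emph{A stable rank-adaptive step-and-truncate finite volume method for Vlasov transport on domains with piecewise linear boundaries}, arXiv:2609.02721, 2026.
\end{thebibliography}
\end{document}
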